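# Counting the connected components of the domain of attraction of switching systems under non-convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Athanasopoulos and Jungers showed that the domain of attraction of a stable switching linear system under polynomial constraints can be computed exactly, and observed that it may be disconnected. We determine how disconnected it can be. Fix the dimension $n\ge2$, the number of modes $M\ge2$, and sufficiently large bounds on the number and degree of the constraints. If backward reachability converges within $k$ steps, the worst-case number of connected components is $\Theta(M^{nk})$. The lower bound uses fixed constraints of degree at most two and matrices with $O(\log k)$ bits, so it is doubly exponential in the input size already for two modes in the plane.

Next, we fix the constraint functions and average over their common level in a fixed interval. In the plane, the average is bounded independently of the system. For $n\ge3$, with convergence within $k$ steps at every level, it is at most $M^{(n-2+o(1))k}$, and this exponent is attained. Finally, we give two families in which the count is large at every level of an interval. It is unbounded in dimension three, with a growing number of modes, and exponential in $k$ in dimension eight, with eight modes.

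## 1 Introduction

The domain of attraction of a stable constrained system consists of the initial states from which no trajectory violates the constraints. For switching linear systems it is usually computed by backward reachability, which adds pre-images of the constraints until they become redundant [4, 8]. Convex constraints give a convex result. Obstacles, however, lead to constraints that are not convex.

Athanasopoulos and Jungers [2] treated polynomial constraints through the Veronese lifting. They proved that the iteration converges in finitely many steps, and one of their examples has a disconnected domain of attraction. They left the computational cost for further study. Wang, Jungers and Ong [14] later gave a semidefinite termination test that covers a wider class of constraints. With $M$ modes, both methods may generate on the order of $M^k$ inequalities in $k$ steps. Upper bounds on $k$ are given in [11] for one mode and polytopic constraints.

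These results leave open whether the growth is caused by the methods or by the set itself. A better pruning rule, or a lifting of higher degree, might conceivably give a short description. Failing that, a small change of the safety margin around the obstacles might simplify the set.

In this paper we address both possibilities by counting connected components, a quantity that does not depend on the representation. The count can reach the order $M^{nk}$, which is the largest possible (Theorem 1). Consequently, in the worst case, no exact description improves on backward reachability by more than a constant factor, when size is measured as the number of polynomials times their degree (Corollary 1).

A random margin lowers the exponent from $n$ to $n-2$ (Theorems 2 and 3). In the plane, the expected count is then bounded regardless of the number of modes, the decay rate and the overshoot. In dimension three, every margin in an interval can be bad (Theorem 5). In dimension eight, every margin in an interval can give a doubly exponential count (Theorem 4).

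The closest lower bounds we know are those of Ahmadi and Jungers [1]. They show that the degree or number of pieces of a common Lyapunov function cannot be bounded in terms of the dimension, but they do not concern constraints or the topology of invariant sets. We know of no earlier quantitative lower bound on the number of components in the setting of [2].

Several of our tools come from the study of level sets. Averaging the number of components over the level goes back to Kronrod [9]. Bourgain, Korobkov and Kristensen [5] proved finiteness at almost every level for a class of non-smooth planar functions that includes ours. Our planar estimate adapts the curvature and coarea argument of Polterovich and Sodin [12], and the packing argument in Theorem 3 is standard in persistence theory [6]. The examples of Section 5 build on Whitney's counterexample to Sard's property [15] and on Ferry's version for distance functions [7]. Self-affine point-line configurations, related to the one used for Theorem 5, appear in [10].

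Section 2 states the setting. Section 3 treats the worst case and Section 4 the average. Section 5 contains the two examples, and Section 6 concludes. A counting lemma is proved in the Appendix.

## 2 Preliminaries

### 2.1 Notation

We write $|x|$ for the Euclidean norm, $\|A\|$ for the induced matrix norm and $|I|$ for the length of an interval. The vector of ones is $\mathbf 1$. For a word $w=w_1\cdots w_t$ of length $|w|=t$, we set $A_w=A_{w_1}\cdots A_{w_t}$, so $w_1$ is the mode applied last. The empty word gives the identity.

### 2.2 Setting and problem formulation

Consider the system
$$x(t+1)=A_{\sigma(t)}x(t),\qquad x(t)\in\mathbb R^n,\qquad \sigma(t)\in\{0,\dots,M-1\},$$
under arbitrary switching. The constraint set at *level* $\gamma>0$ is
$$\mathcal X(\gamma)=\{x\in\mathcal K:\ c_i(x)\le\gamma,\ i=1,\dots,p\}.$$
The following assumptions hold throughout.

**Assumption 1.** The system is asymptotically stable, that is, $\max_{|w|=t}\|A_w\|\to0$ as $t\to\infty$.

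**Assumption 2.** The set $\mathcal K$ is a compact convex polytope with $q$ facets and the origin in its interior. The $c_i$ are polynomials of degree at most $d$, where $d\ge1$, and $c_i(0)=0$.

The setting of [2] corresponds to $\gamma=1$ and a large $\mathcal K$. Decreasing $\gamma$ inflates the obstacles $\{c_i>\gamma\}$.

**Definition 1.** The *domain of attraction*, or maximal admissible invariant set, is
$$\mathcal M(\gamma)=\{x:\ A_wx\in\mathcal X(\gamma)\text{ for every word }w\}.$$
Its number of connected components is $b(\gamma)$. It is *$k$-determined* if the words with $|w|\le k$ define the same set.

Thus $k$-determination means that exact backward reachability converges within $k$ steps. In that case
$$\mathcal M(\gamma)=\{x\in\mathcal P:V(x)\le\gamma\},\qquad 
\mathcal P=\bigcap_{|w|\le k}A_w^{-1}\mathcal K,\qquad 
V(x)=\max_{i,\,|w|\le k}c_i(A_wx), \tag{2.1}$$
where $A_w^{-1}$ denotes the pre-image.

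Let $I\subset(0,\infty)$ be a compact interval. All sufficiently long products map $\mathcal K$ into $\mathcal X(\min I)$, so one $k$ works for all $\gamma\in I$. By semi-algebraic triviality, $b$ is then piecewise constant on $I$. Our problem is to bound $b(\gamma)$ and $\int_Ib(\gamma)\,d\gamma$.

### 2.3 Counting components

We use two published bounds and one elementary observation.

**Fact 1** ([3]). *A subset of $\mathbb R^n$ defined by a Boolean combination of sign conditions on $S\ge1$ polynomials of degree at most $D$, where $D\ge1$, has at most $C_n(SD)^n$ components.*

**Fact 2** (Sharir [13]). *Let $n\ge2$ and $\varepsilon>0$. Let $f_1,\dots,f_N$ be polynomials of degree at most $d$ on $\mathbb R^n$ in general position, which holds for almost every choice of coefficients. Their upper envelope has at most $C_{n,d,\varepsilon}N^{n+\varepsilon}$ faces. In particular, this bounds the number of distinct active sets $\{j:f_j(x)=\max_if_i(x)\}$, $x\in\mathbb R^n$.*

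**Fact 3.** *Let $\mathcal U\subseteq\mathcal K$ be closed. If $\mathcal U$ meets $\mathcal M(\gamma)$ and its boundary relative to $\mathcal K$ does not, then $\mathcal U$ contains a component of $\mathcal M(\gamma)$.*

Indeed, $\mathcal U\cap\mathcal M(\gamma)$ is then non-empty, open and closed in $\mathcal M(\gamma)$.

## 3 The worst-case number of components

Let $n,M\ge2$, write the state as $(x,s)\in\mathbb R^{n-1}\times\mathbb R$, and set $\delta=1/100$. For $0<\lambda<1$ define
$$A_i(x,s)=\lambda\Big(x-\frac iM\,s\mathbf 1,\ \frac sM\Big),\qquad i=0,\dots,M-1, \tag{3.1}$$
$$\mathcal K=\{\|x\|_\infty+|s|\le2\},\qquad c_j(x,s)=1-(x_j-1)^2+\delta^2s^2,\quad j=1,\dots,n-1. \tag{3.2}$$
At level $1$, each obstacle is a thin double wedge. Its pre-images at time $t$ form a fan of $M^t$ thinner wedges. Fans from consecutive times cross and cut out a grid.

**Theorem 1.** *Let $n,M\ge2$.*

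*(i) If $\mathcal M(\gamma)$ is $k$-determined, then $b(\gamma)\le C_n\big(2(p+q)d\big)^nM^{nk}$.*

*(ii) Let $k\ge11$ and $\lambda^{-k}\le2\le\lambda^{-k-1}$. System (3.1) is stable. Under the constraints (3.2), $\mathcal M(\gamma)$ is $k$-determined for every $\gamma\ge1$, and*
$$b(\gamma)\ge10^{-n}M^{n(k-7)}\qquad\text{for }1\le\gamma\le1+(100\,kM^k)^{-2}.$$
*The number $\lambda$ can be chosen rational with $O(\log k)$ bits.*

**Proof.** (i) There are at most $2M^k$ words of length at most $k$. Apply Fact 1 to (2.1).

(ii) Each mode multiplies the norm $\|x\|_\infty+|s|$ by at most $\lambda$. Hence the system is stable and $\mathcal K$ is invariant. After more than $k$ steps from $\mathcal K$, this norm is at most $1$. Then $|x_j-1|\ge|s|$, so $c_j\le1$. This proves $k$-determination.

The admissible values of $\lambda$ form an interval of length of order $k^{-2}$, which gives the bit bound. They satisfy $\lambda>0.9$ and, by Bernoulli's inequality, $1-\lambda\ge1/(2k+2)$.

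*Coordinates.* Put
$$m=k-7,\qquad a_t=\lambda^{-t},\qquad \Delta=a_{m+1}-a_m,\qquad \theta_t=(a_t-a_m)/\Delta .$$
The products of length $t$ are exactly the maps
$$(x,s)\mapsto\lambda^t(x-rs\mathbf 1,\ M^{-t}s),\qquad r\in\mathcal R_t:=M^{-t}\mathbb Z\cap[0,1).$$
On $\{s>0\}$ use the coordinates $u_j=(x_j-a_m)/s$ and $v=\Delta/s$. They give a homeomorphism onto $\{v>0\}$, and
$$c_j(A_w(x,s))=1+\lambda^{2t}s^2\Big[\delta^2M^{-2t}-(u_j-\theta_tv-r)^2\Big]. \tag{3.3}$$

*A fixed volume survives.* Let $\mathcal Q=[\frac12,\frac34]^{n-1}\times[\frac14,\frac12]$ in these coordinates. On $\mathcal Q$ we have $s\le4\Delta$ and $0<x_j\le a_m+3\Delta$. Since $a_m+7\Delta\le a_k\le2$, it follows that $\mathcal Q\subset\mathcal K$.

If $t\ge m+4$, then $\theta_t\ge4$, so $u_j-\theta_tv\le-1/4$ on $\mathcal Q$. If $t\le m-4$, then $\theta_t\le-(\lambda+\lambda^2+\lambda^3+\lambda^4)\le-3$, so $u_j-\theta_tv\ge5/4$. In both cases (3.3) is below $1$.

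Only seven times remain. For fixed $v$ and $j$, each of them excludes a set of values of $u_j$ of length at most $M^t\cdot2\delta M^{-t}=2\delta$. Thus, in the coordinates $(u,v)$,
$$\operatorname{vol}\big(\mathcal Q\cap\mathcal M(1)\big)\ge\tfrac14\big(\tfrac14-14\delta\big)^{n-1}\ge10^{-n}.$$

*The surviving set is cut into small pieces.* Replace $v$ by $u_n=u_1-v$, which preserves volume. Consider the closed cubes of the grid $M^{-m}\mathbb Z^n$ whose interiors meet $\mathcal Q\cap\mathcal M(1)$. There are at least $10^{-n}M^{nm}$ of them. We have $M^{-m}\le1/16$, and $0\le u_n\le1/2$ on $\mathcal Q$. Hence, on each of these cubes, $u_1,\dots,u_n\in[0,1)$ and $v\in[\frac18,\frac58]$. In particular $s\ge\Delta$.

At a boundary point of such a cube, either $u_j\in\mathcal R_m$ for some $j<n$, or $u_1-v\in\mathcal R_m\subset\mathcal R_{m+1}$. Since $\theta_m=0$ and $\theta_{m+1}=1$, the last square in (3.3) vanishes for some $j$ and some word of length $m$ or $m+1$. Using $\lambda^{m+1}\Delta=1-\lambda$, we get
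$$c_j(A_w(x,s))\ge1+\big(\delta(1-\lambda)M^{6-k}\big)^2>1+(100\,kM^k)^{-2}.$$
For the stated levels, the boundary of each cube therefore misses $\mathcal M(\gamma)$, while its interior meets $\mathcal M(1)\subseteq\mathcal M(\gamma)$. By Fact 3, each interior contains a component. ∎

**Corollary 1.** *In the setting of Theorem 1(ii), every description of $\mathcal M(1)$ by a Boolean combination of sign conditions on $S$ polynomials of degree at most $D$ satisfies $SD\ge C_n'M^{k-7}$, with $C_n'>0$. For fixed $n$ and $M$, the product $SD$ can be forced to be doubly exponential in the input size.*

**Proof.** The inequality follows from Fact 1. For $\lambda=1-2^{-B}$ with $B\ge5$, the input has $O(B)$ bits. The largest $k$ with $\lambda^{-k}\le2$ is at least $2^{B-1}$. ∎

Backward reachability attains $S=O(M^k)$ with $D=2$, so the bound is tight. It applies to the lowering of a polyhedron from a Veronese lifting of any degree. It also shows that a bound on the number of inequalities must depend on the number of iterations, which the bound $p^M$ printed in [2, Remark 5] does not.

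**Running Example Part 1.** Take $n=M=2$ and
$$A_0=0.99\begin{bmatrix}1&0\\0&1/2\end{bmatrix},\qquad A_1=0.99\begin{bmatrix}1&-1/2\\0&1/2\end{bmatrix},$$
with $\mathcal X(1)=\{|x|+|s|\le2,\ |x-1|\ge|s|/100\}$. Here $k=68$. The domain of attraction has at least $4^{61}/100>10^{34}$ components.

## 4 Averaging over the constraint level

The lower bound of Theorem 1 was proved for a very narrow range of levels. We now study a level drawn uniformly from a compact interval $I\subset(0,\infty)$. Choose $R,G,L$ such that
$$|x|\le R,\qquad|\nabla c_i(x)|\le G,\qquad\|\nabla^2c_i(x)\|\le L\qquad\text{for all }x\in\mathcal K\text{ and all }i .$$
The first step removes all dependence on the norms of the matrices.

**Lemma 1.** *After an affine change of coordinates in (2.1), the polytope $\mathcal P$ lies in a ball of radius $n$, and each polynomial $f$ in the maximum defining $V$ satisfies*
$$|\nabla f|\le G':=GR,\qquad\|\nabla^2f\|\le L':=LR^2\qquad\text{on }\mathcal P.$$

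**Proof.** By John's ellipsoid theorem, there is an invertible affine map $T$ such that $T^{-1}\mathcal P$ contains the unit ball and lies in the concentric ball of radius $n$. For $|w|\le k$, the map $A_wT$ sends $T^{-1}\mathcal P$ into $\mathcal K$. It therefore sends the unit ball into a ball of radius $R$, so its linear part has norm at most $R$. Apply the chain rule to $f=c_i\circ A_wT$. ∎

We use these coordinates in both proofs below.

**Theorem 2.** *If $n=2$, then for every stable system, with any number of modes,*
$$\int_Ib(\gamma)\,d\gamma\le|I|+15\,GR+4\,LR^2 .$$

**Proof.** Choose $k$ such that (2.1) holds on $I$, and write $V=\max(f_1,\dots,f_N)$. For an integer $\beta\ge1$ let
$$W=\beta^{-1}\log\Big(N^{-1}\sum_je^{\beta f_j}\Big).$$
Then $V-\beta^{-1}\log N\le W\le V$. The gradient of $W$ is a convex combination of the $\nabla f_j$. Its Hessian is the same combination of the $\nabla^2f_j$, plus a positive semidefinite matrix. Hence $|\nabla W|\le G'$ on $\mathcal P$, and the eigenvalues of $\nabla^2W$ are at least $-L'$ there. The area and the perimeter of $\mathcal P$ are at most $4\pi$.

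We count the components of $\mathcal S_\beta(\gamma)=\{x\in\mathcal P:W(x)\le\gamma\}$ at regular values $\gamma$ of $W$. By Sard's theorem, these have full measure.

*Components meeting $\partial\mathcal P$.* Their number is at most $1+\#\{x\in\partial\mathcal P:W(x)=\gamma\}$. The second term integrates to at most the total variation of $W$ along $\partial\mathcal P$. These components thus contribute at most $|I|+4\pi G'$.

*Interior components.* Each has a smooth outer boundary curve of total signed curvature $2\pi$. If $\tau$ is the unit tangent, the curvature is $\tau^\top\nabla^2W\,\tau/|\nabla W|$. The function $F=\operatorname{tr}\nabla^2W+2L'$ is non-negative on $\mathcal P$ and is at least $\tau^\top\nabla^2W\,\tau$. So the number of interior components is at most
$$\frac1{2\pi}\int_{\mathcal P\cap\{W=\gamma\}}\frac F{|\nabla W|}.$$
By the coarea formula and the divergence theorem, the integral of this quantity over $\gamma$ is at most
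$$\frac1{2\pi}\int_{\mathcal P}F\le\frac{4\pi G'+8\pi L'}{2\pi}=2G'+4L'.$$

*Passage to the limit.* Fix $\gamma$, and take disjoint open neighbourhoods of the finitely many components of $\mathcal M(\gamma)$. We have
$$\mathcal M(\gamma)\subseteq\mathcal S_\beta(\gamma)\subseteq\{x\in\mathcal P:V(x)\le\gamma+\beta^{-1}\log N\}.$$
By compactness, the last set lies in the union of the neighbourhoods for large $\beta$. Then $\mathcal S_\beta(\gamma)$ has at least $b(\gamma)$ components. Fatou's lemma, applied to the upper bounds above, finishes the proof because $4\pi+2<15$. ∎

**Running Example Part 2.** Here we may take $R=2$, $G=6$ and $L=2$. Although $b(1)>10^{34}$, the mean of $b$ over $[1,2]$ is at most $213$. The same bound holds for every stable planar system with these constraints.

**Theorem 3.** *Let $n\ge3$ and $M\ge2$.*

*(i) If $\mathcal M(\gamma)$ is $k$-determined for all $\gamma\in I$, then for every $\varepsilon>0$*
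$$\int_Ib(\gamma)\,d\gamma\le|I|+C\,LR^2M^{(n-2+\varepsilon)k},$$
*where $C$ depends only on $n,d,p,q,\varepsilon$.*

*(ii) The systems of Theorem 1(ii) satisfy*
$$\int_1^2b(\gamma)\,d\gamma\ge10^{-n-4}M^{-7n}\,k^{-2}M^{(n-2)k}.$$

**Proof.** Part (ii) follows by integrating the bound of Theorem 1(ii).

For (i), order the points of $\mathcal P$ lexicographically by $(V(x),x_1,\dots,x_n)$. Each component of each $\mathcal M(\gamma)$, $\gamma\in I$, is compact and so has a least point, which we call its *root*. Let $\mathcal Z$ be the set of all roots. Lemma 3 in the Appendix gives $\#\mathcal Z\le CM^{(n+\varepsilon)k}$.

The levels in $I$ at which $z$ is a root form an interval contained in $[V(z),\infty)$. If $l(z)$ is its length, then
$$\int_Ib(\gamma)\,d\gamma=\sum_{z\in\mathcal Z}l(z).$$

Suppose $z'$ precedes $z$. Every polynomial in the maximum is at most $V(z)$ at both points. By Lemma 1, $V\le V(z)+L'|z-z'|^2/8$ on the segment between them, which lies in $\mathcal P$. From that level on, the two points are in the same component, and $z$ is not its root. Thus
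$$l(z)\le L'|z-z'|^2/8 .$$

Sort the lengths as $l_1\ge l_2\ge\cdots$. Among any $j\ge2$ points in a ball of radius $n$, two are at distance $O_n(j^{-1/n})$. Applying this to the first $j$ roots gives $l_j=O_n(L'j^{-2/n})$. Since $l_1\le|I|$ and $n\ge3$,
$$\sum_jl_j\le|I|+O_n\big(L'(\#\mathcal Z)^{1-2/n}\big).$$
Finally, $(n+\varepsilon)(1-2/n)\le n-2+\varepsilon$. ∎

## 5 Examples that persist at every level

A large average could be caused by rare levels alone. In the next two examples, every level of a fixed interval gives many components. Both create small components whose ranges of existence cover the interval many times over.

### 5.1 Eight modes in dimension eight

Write the state as $(x,\xi,y,z)\in\mathbb R^3\times\mathbb R^3\times\mathbb R\times\mathbb R$. Let $\omega_0,\dots,\omega_7$ list the elements of $\{-1,1\}^3$, set $\mu=2/5$, and define
$$A_i(x,\xi,y,z)=\lambda\Big(x,\ \mu\xi+z\omega_i,\ \frac{y+iz/10}8,\ z\Big),\qquad i=0,\dots,7,$$
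$$\mathcal K=[-4,4]^7\times[-2,2],\qquad c=(y+z)(2-z)-|x-\xi|^2 .$$

**Theorem 4.** *For every sufficiently large $k$, there is a rational $\lambda\in(0,1)$ with $O(\log k)$ bits for which this system is stable and the following holds. For every $\gamma\in[1,1.09]$, the set $\mathcal M(\gamma)$ is $6k$-determined and $b(\gamma)\ge(32/25)^k$.*

**Proof.** Put $\theta_t=2\lambda^t$, and choose $\lambda$ with
$$1+\frac1{20k}\le\theta_k\le1+\frac1{10k}.$$
These $\lambda$ form an interval of length at least $1/(40k^2)$, which gives the bit bound. We have $A_i\mathcal K\subseteq\lambda\mathcal K$, so the system is stable and $\mathcal K$ is invariant. On $\lambda^t\mathcal K$ we have $c\le24\lambda^t$. Since $\lambda^k\le0.55$, this is below $1$ for $t\ge6k$, which proves $6k$-determination.

Bernoulli's inequality gives $1-\lambda\ge0.45/k$. Hence $|\theta_t-1|\ge1/(3k)$ for $t\ne k$. With $g(\theta)=1-(\theta-1)^2$ and $\kappa=g(\theta_k)$, we obtain
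$$\kappa\le1-\frac1{400k^2},\qquad g(\theta_t)\le\kappa-\frac1{10k^2}\quad(t\ne k). \tag{5.1}$$

For a word $w$ of length $t$, let
$$\pi_w=\sum_{j=1}^t\mu^{j-1}\omega_{w_j},\qquad\varphi_w=\frac1{10}\sum_{j=1}^t8^{-j}w_j .$$
Then $A_w(x,\xi,y,z)=\lambda^t(x,\ \mu^t\xi+z\pi_w,\ 8^{-t}y+z\varphi_w,\ z)$. For $z>0$ and $\theta=\lambda^tz$, this gives
$$c(A_w(x,\xi,y,z))=\Big(1+\varphi_w+8^{-t}\frac yz\Big)g(\theta)-\theta^2\Big|\frac{x-\mu^t\xi}z-\pi_w\Big|^2. \tag{5.2}$$

Set $h=\mu^{k-1}$ and $H=\theta_k^2h^2$. Note that $8^{-k}=o(H)$ and $H=o(k^{-2})$. For each word $v$ of length $k-1$, define
$$\gamma_v=\kappa(1+\varphi_v),\qquad P_v=(2\pi_v,0,0,2),$$
$$\mathcal U_v=\Big\{(x,\xi,y,z)\in\mathcal K:\ \lambda^kz\ge1,\ \Big\|\frac{x-\mu^k\xi}z-\pi_v\Big\|_\infty\le h\Big\}.$$
Then $P_v\in\mathcal U_v$.

*Separation.* Let $v,v'$ have length $k-1$. Consider a coordinate in which their sequences of signs first differ at position $j$. In that coordinate, $\pi_v$ and $\pi_{v'}$ differ by at least
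$$2\mu^{j-1}-2\sum_{i=j+1}^{k-1}\mu^{i-1}=\tfrac23\mu^{j-1}+\tfrac{10}3h. \tag{5.3}$$
In particular, the sets $\mathcal U_v$ are disjoint.

Now let $w$ be any word. Put $D=\mu^{j-1}$ if $v$ and $w$ first differ at position $j$, and $D=0$ if one is a prefix of the other. Summing geometric series and using $1/8<\mu^2$ gives
$$\varphi_w-\varphi_v\le\frac{D^2}{10}+8^{-k},\qquad|\pi_v-\pi_w|^2\ge\frac49D^2. \tag{5.4}$$
If $|w|=k$, apply (5.3) to $v$ and the prefix of $w$ of length $k-1$. Every coordinate of $\pi_v-\pi_w$ then has modulus at least $h$, and one has modulus at least $\frac23D+h$. Thus
$$|\pi_v-\pi_w|^2\ge\tfrac49D^2+3h^2\qquad(|w|=k). \tag{5.5}$$

*The point $P_v$ is admissible.* By (5.2),
$$c(A_wP_v)=(1+\varphi_w)g(\theta_t)-\theta_t^2|\pi_v-\pi_w|^2 .$$
If $\theta_t<1/2$, this is at most $1.1\cdot\frac34<1$. Otherwise $\frac49\theta_t^2D^2\ge D^2/10$, and (5.1), (5.4) and (5.5) give
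$$c(A_wP_v)\le\gamma_v+8^{-k}-\begin{cases}3H,&t=k,\\ 1/(10k^2),&t\ne k.\end{cases}$$
For large $k$, therefore, $P_v\in\mathcal M(\gamma)$ whenever $\gamma\ge\max(1,\gamma_v-2.9H)$.

*The boundary of $\mathcal U_v$ is not admissible.* Take a boundary point of $\mathcal U_v$ relative to $\mathcal K$. Put $\theta=\lambda^kz\in[1,\theta_k]$ and $\eta=(x-\mu^k\xi)/z-\pi_v$. Either $\|\eta\|_\infty=h$ or $\theta=1$.

Choose $\omega_i$ with the signs of $\eta$, and let $w=vi$. Then $\pi_w=\pi_v+h\omega_i$, $\varphi_w\ge\varphi_v$ and $|y/z|\le4$. All coordinates of $\eta-h\omega_i$ have modulus at most $h$, and in the first case one of them vanishes. In the two cases, (5.2) is at least
$$\gamma_v-4\cdot8^{-k}-2H\qquad\text{and}\qquad\gamma_v+\frac1{400k^2}-4\cdot8^{-k}-3H,$$
respectively. For large $k$, both exceed $\gamma_v-2.1H$.

*Counting.* Let $\gamma\in[1,1.09]$. By Fact 3, $\mathcal U_v$ contains a component whenever $\gamma_v\in[\gamma+2.1H,\ \gamma+2.9H]$. The numbers $\gamma_v$ form an arithmetic progression with step at most $8^{1-k}/10$. Its first term is below $1$, and its last term tends to $1.1$. For large $k$, uniformly in $\gamma$,
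$$b(\gamma)\ge0.8H\cdot10\cdot8^{k-1}-1\ge8(32/25)^{k-1}-1\ge(32/25)^k.\qquad∎$$

### 5.2 One spherical obstacle in dimension three

Let $\mathcal K=[-200,200]^3$ and $c(u)=1-|u-e_1|^2$, where $e_1=(1,0,0)$. The obstacle is a ball of radius $\sqrt{1-\gamma}$.

**Lemma 2.** *Let $\ell:\mathbb R^3\to\mathbb R^2$ be affine, with linear part $\ell'$ and $\ell(0)\ne0$, and let $0<g<1$. There is a matrix $A$ with $\|A\|\le\|\ell'\|/|\ell(0)|$ such that*
$$c(Au)=g-g\,|\ell(u)|^2/|\ell(0)|^2\qquad\text{for all }u.$$

**Proof.** Write $\sqrt g\,\ell(u)/|\ell(0)|=Bu-a$, so that $|a|^2=g$. Let $E$ consist of the first two columns of an orthogonal matrix with first row $(a^\top,\sqrt{1-g})$. For $A=EB$, we have $|Au-e_1|^2=|Bu-a|^2+1-g$. ∎

**Theorem 5.** *Let $I=[\frac12,\frac12+2^{-54}]$. For every integer $Q_0$, there is a finite set of $3\times3$ matrices of norm at most $1/50$ such that, for every $\gamma\in I$, the set $\mathcal M(\gamma)$ is $1$-determined and $b(\gamma)\ge Q_0$.*

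The number of modes grows with $Q_0$. We have not tried to optimize the length of $I$.

**Proof.** Set $m=512$ and $\nu=1/(4m)$, so that $m^{-5}=\nu^4/2$. For an integer $t\ge1$, put
$$\Delta=\frac{\nu^4m^{-5t}}{512}=2^{-53}m^{-5t},\qquad h=\sqrt{8\Delta},\qquad Q=\Big\lfloor\frac{\nu^{2t}}{32h}\Big\rfloor=\lfloor2^{20+t/2}\rfloor .$$
Choose $t$ so that $Q\ge Q_0$. We will use $h\le Qh\le\nu^{2t}/32$.

*Sites.* Write each integer $0\le v<m^{5t}$ in mixed radix with digits $(\beta_1,\alpha_1,\zeta_1,\dots,\beta_t,\alpha_t,\zeta_t)$, most significant first. Here $0\le\alpha_j<m$ and $0\le\beta_j,\zeta_j<m^2$. Define
$$x_v=\sum_j\alpha_j\nu^j,\qquad y_v=\sum_j\beta_j\nu^{2j},\qquad z_v=1+\sum_j\zeta_j\nu^{2j},\qquad g_v=\tfrac12+v\Delta .$$
The terms after index $j$ contribute at most $\nu^j/4$ to $x_v$, and at most $\nu^{2j}/16$ to $y_v$ and to $z_v$.

To each pair $(v,r)$, with $r\in\{0,\dots,Q-1\}$, attach the affine coordinates
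$$X=x-x_v,\qquad Y=y-2x_vx+x_v^2+y_v,\qquad Z=z-z_v-3rh .$$
Their origin is $P_{v,r}=(x_v,\ x_v^2-y_v,\ z_v+3rh)$. Let
$$\mathcal U_{v,r}=\{|X|\le\sqrt h,\ |Y|\le h,\ |Z|\le h\}.$$
For fixed $v$, these $Q$ boxes are disjoint.

*Modes.* For each pair $(v,r)$, consider the affine maps
$$\ell=\big(Y-\sigma\sqrt h\,X-\tau_1h,\ \ Z-\tau_2h\big),$$
where $\sigma,\tau_1,\tau_2$ are multiples of $1/20$ with $|\sigma|\le2$ and $\max(|\tau_1|,|\tau_2|)=1$.

At every boundary point of $\mathcal U_{v,r}$, one of these maps has $|\ell|\le h/10$. To see this, first find real parameters with $\ell=0$. If $|Y|=h$ or $|Z|=h$, take $\sigma=0$ and $(\tau_1,\tau_2)=(Y,Z)/h$. If $|X|=\sqrt h$, take $(\tau_1,\tau_2)=(1,Z/h)$ and $\sigma=(Y-h)/(\sqrt hX)$. Then round each parameter to a nearest multiple of $1/20$.

The bounds $0\le x_v\le1/4$, $0\le y_v\le1/16$, $1\le z_v\le17/16$ and $Qh<10^{-8}$ give $0.9\le|\ell(0)|^2\le1.2$ and $\|\ell'\|\le1.2$. For each map, apply Lemma 2 with $g=g_v$ and divide the matrix by $100$. This yields a mode $A$ with $\|A\|\le1/50$ and
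$$c(A\cdot100P)=g_v-\kappa|\ell(P)|^2\quad\text{for all }P\in\mathbb R^3, \tag{5.6}$$
where $\kappa\in[\frac14,1]$ depends on the mode.

These modes form a stable system. They map $\mathcal K$ into the ball of radius $7$. Longer products map it into the ball of radius $0.14$, where $c\le0.28$. Thus $\mathcal K$ is invariant, and $\mathcal M(\gamma)$ is $1$-determined for $\gamma\in I$.

*Components.* Given $\gamma\in I$, choose $v$ with $g_v-2\Delta\le\gamma\le g_v-\Delta$. At each boundary point of $100\,\mathcal U_{v,r}$, some mode gives $c\ge g_v-h^2/100>\gamma$. By Fact 3, it remains to prove that $100P_{v,r}\in\mathcal M(\gamma)$ for every $r$.

This point lies in $\mathcal X(\gamma)$. Consider a mode attached to a pair $(w,r')$, with map $\ell$. In the coordinates of that pair, $P_{v,r}$ has
$$X=x_v-x_w,\qquad Y=X^2+y_w-y_v,\qquad Z=z_v-z_w+3(r-r')h .$$
Since $2\sqrt h|X|\le X^2/2+2h$, the two entries of $\ell(P_{v,r})$ satisfy
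$$\ell_1\ge X^2/2+y_w-y_v-3h,\qquad|\ell_2|\ge|z_v-z_w|-3Qh. \tag{5.7}$$
By (5.6), it suffices to show that $g_w-|\ell(P_{v,r})|^2/4\le\gamma$.

If $w\le v-2$, then $g_w\le\gamma$ already.

If $w=v$, then $|\ell|\ge h$. This follows from $\max|\tau_i|=1$ when $r'=r$, and from $|Z|\ge3h$ otherwise. If $w=v-1$, the last digits $\zeta_t$ differ, so $|z_v-z_w|\ge\frac{15}{16}\nu^{2t}$, and (5.7) again gives $|\ell|\ge h$. In both cases $g_w-|\ell|^2/4\le g_v-2\Delta\le\gamma$.

If $w>v$, let the first differing digit have index $j$. There are three cases in (5.7).

- If that digit is $\beta_j$, it is larger for $w$, and $\ell_1\ge(\frac{15}{16}-\frac3{32})\nu^{2j}$.
- If it is $\alpha_j$, then $|X|\ge\frac34\nu^j$, and $\ell_1\ge(\frac9{32}-\frac1{16}-\frac3{32})\nu^{2j}$.
- If it is $\zeta_j$, then $|\ell_2|\ge(\frac{15}{16}-\frac3{32})\nu^{2j}$.

So $|\ell|\ge\nu^{2j}/8$ in all three cases. Finally,
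$$g_w-\gamma\le(w-v+2)\Delta\le2m^{5(t-j+1)}\Delta\le\frac{\nu^{4j}}{256}\le\frac{|\ell|^2}4.\qquad∎$$

## 6 Conclusions and future work

The exponential growth of backward reachability under polynomial constraints reflects the topology of the domain of attraction. In the worst case, no exact description by polynomial sign conditions avoids it. A random constraint level makes the expected number of components uniformly bounded in the plane, and lowers the exponent from $n$ to $n-2$ in higher dimension. These statements concern exact sets. They do not exclude short implicit or approximate descriptions, and a set with few components may still need many inequalities.

Two questions remain open. The bounds of Theorem 3 have the same exponent but differ by a subexponential factor. Also, the least dimension in which a fixed number of modes can give exponentially many components at every level of a fixed interval is not determined. Our results place it between three and eight.

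## Appendix A. The number of roots

**Lemma 3.** *In the setting of Theorem 3(i), $\#\mathcal Z\le CM^{(n+\varepsilon)k}$, where $C$ depends only on $n,d,p,q,\varepsilon$.*

**Proof.** It suffices to bound the size of any finite set of roots. We turn these roots into distinct local minima of an envelope in general position, and then apply Fact 2.

For a root $z$, let $\mathcal F_z$ be the component containing $z$ of $\mathcal S_z=\{x\in\mathcal P:V(x)\le V(z)\}$. It lies in a component whose least point is $z$. Hence $V=V(z)$ on $\mathcal F_z$, and $z$ is the least point of $\mathcal F_z$. If $\mathcal F_z$ and $\mathcal F_{z'}$ meet, then $V(z)=V(z')$, so the two sets coincide and $z=z'$.

The compact sets $\mathcal F_z$ are therefore disjoint. Each $\mathcal S_z$ has finitely many components. We can thus choose disjoint compact neighbourhoods $\mathcal U_z$ of the $\mathcal F_z$ in $\mathbb R^n$ with $\partial\mathcal U_z\cap\mathcal S_z=\emptyset$.

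Write $\mathcal P=\{x:h_j(x)\le0\text{ for all }j\}$ with at most $2qM^k$ affine functions $h_j$. For $\beta>0$, add the functions $\min_{\mathcal P}V+\beta h_j$ to the maximum defining $V$. The new maximum $V'$ involves $N\le2(p+q)M^k$ polynomials $f_1,\dots,f_N$ and equals $V$ on $\mathcal P$. The compact set $\partial\mathcal U_z\cap\{V\le V(z)\}$ misses $\mathcal P$. For large $\beta$, it follows that
$$V'(z)<\min_{\partial\mathcal U_z}V'\qquad\text{for each of the chosen roots.}$$
These strict inequalities survive small perturbations of the coefficients. After any such perturbation, $V'$ has a local minimum in the interior of each $\mathcal U_z$.

For a non-empty index set $J$, let $\mathcal Y_J$ be the set where all $f_j$, $j\in J$, agree. For almost every choice of coefficients, Fact 2 applies and the following hold for every $J$.

1. The set $\mathcal Y_J$ is empty or is cut out transversally, with codimension $\#J-1$. This is Sard's theorem applied to the constant terms.
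2. The common restriction of the $f_j$, $j\in J$, to $\mathcal Y_J$ has only non-degenerate critical points. This is Sard's theorem applied to a linear function added to all the $f_j$, which leaves $\mathcal Y_J$ unchanged.

Choose such a perturbation. A local minimum of $V'$ with active set $J$ is a critical point of this restriction, and $\#J\le n+1$. For fixed $J$, the critical points are isolated. They form an algebraic set given by equations whose number and degrees are bounded in terms of $n$ and $d$. By Fact 1, there are $O_{n,d}(1)$ of them. By Fact 2, only $O_{n,d,\varepsilon}(N^{n+\varepsilon})$ active sets occur, and the bound follows. ∎
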